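\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mE}{\mathbf{E}}
\newcommand{\mF}{\mathbf{F}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mN}{\mathbf{N}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mT}{\mathbf{T}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\hX}{\hat{\mathbf{X}}}
\newcommand{\ti}{{2\to\infty}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{\bf Comparing the spectral embeddings of correlated graphs via a Lipschitz matrix function}
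\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given two generalized random dot product graphs on $n$ vertices with edge correlation $\rho$ and sparsity factor $\gamma$, the main theorem of Zheng, Lyzinski, Priebe and Tang bounds the largest distance between corresponding rows of their aligned spectral embeddings. We give a short proof of the bound, in the form $\sqrt{(1-\rho)\log n/n}+\log n/(n\sqrt{\gamma})$. The factor $\sqrt{\log n}$ in the first term is absent from the original statement. We show that the statement is false without it, and that the original rate does hold for each individual vertex. The proof writes the embedding in terms of a single Lipschitz function of the adjacency matrix. It has two lemmas and quotes only Weyl's inequality and the matrix Bernstein inequality. It also lowers the required order of the degrees from $\log^4 n$ to $\log n$.
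\end{abstract}

\section{Introduction}

Two networks often describe the same individuals under different labels. Vertex nomination between graphs starts from a vertex of one network and ranks the vertices of the other by how likely they are to be its counterpart. \citet{zheng} do this by embedding both graphs spectrally, aligning the embeddings, and solving a quadratic program whose costs are distances between embedded points. Their analysis rests on their Theorem~1, according to which corresponding vertices are embedded uniformly close together, and closer still when the edges are strongly correlated. For a fixed vertex, the effect of correlation is also described by a central limit theorem of \citet{pantazis}.

Two routes lead to uniform bounds of this kind. The first expands the eigenvectors in a series of powers of the noise matrix and bounds those powers row by row \citep{cape,rubin}. \citet{zheng} import such an expansion, with its remainder estimate, from \citet{rubin}, and add a six-term decomposition and nine lemmas. The second route is the leave-one-out method \citep{zhong,abbe,lei,chen}, which \citet{xie} and \citet{tang} apply to spectral embeddings. These arguments compare matrices of eigenvectors. They therefore align the leave-one-out copies and control the alignments by the Davis--Kahan theorem. To pass from eigenvectors to embeddings, one then shows that the alignment nearly commutes with the square roots of the eigenvalues. In both \citet{zheng} and \citet{xie} this step is split according to the signs of the eigenvalues.

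Our proof keeps the leave-one-out construction and the self-bounding step of \citet{abbe}, but applies them to a matrix function $f(\mA)$ of the adjacency matrix. This matrix does not depend on a choice of eigenvectors, and the square roots and signs are built into $f$. The intermediate alignments, the commutation estimate and the cases by sign all disappear, and one elementary inequality for $f$ supplies every perturbation bound. That inequality comes from the eigenbasis computation of \citet{hoffman}. The closest use of such a device that we know is by \citet{huang}, who obtain leave-one-out stability in a missing data problem from the nonexpansiveness of soft singular value thresholding.

We also correct the statement. As printed, Theorem~1 of \citet{zheng} fails already for dense Erd\H{o}s--R\'enyi graphs, because a maximum over $n$ vertices costs a factor $\sqrt{\log n}$. We prove the uniform bound with this factor, prove the printed rate vertex by vertex, and give a matching lower bound.

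\section{Methodology}

For a matrix $\mM$ we write $(\mM)_i$ for its $i$th row, $\|\mM\|$ for its spectral norm, $\|\mM\|_F$ for its Frobenius norm, and $\|\mM\|_\ti=\max_i\|(\mM)_i\|$. We use freely that $\|\mM\|_\ti\le\|\mM\|\le\|\mM\|_F$ and $\|\mM\mN\|_\ti\le\|\mM\|_\ti\|\mN\|$. The group of $d\times d$ orthogonal matrices is $\mathbb{O}_d$.

\subsection{Adjacency spectral embedding}

Let $\mA=\sum_j\lambda_ju_ju_j^\top$ be a spectral decomposition of a symmetric matrix, with $|\lambda_1|\ge\dots\ge|\lambda_n|$. Put $\mU=[u_1,\dots,u_d]$ and $\mS=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$. The adjacency spectral embedding of $\mA$ is $\hX=\mU|\mS|^{1/2}$. For a real function $f$, let $f(\mA)=\sum_jf(\lambda_j)u_ju_j^\top$. If $f(t)=\mathrm{sgn}(t)|t|^{-1/2}$ at the $d$ leading eigenvalues and $f$ vanishes at the others, then
\begin{equation}\label{eq:ase}
f(\mA)=\mU f(\mS)\mU^\top,\qquad \mA f(\mA)=\hX\mU^\top .
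\end{equation}
Thus the rows of $\mA f(\mA)$ form an isometric copy of the embedded points. We shall compare two graphs through these copies.

\subsection{Orthogonal Procrustes}

Let $\mU_k$ and $\hX_k$ be obtained in this way from $\mA_k$, for $k=1,2$. Set $\mH=\mU_1^\top\mU_2$ and take a polar decomposition $\mH=\mW_*(\mH^\top\mH)^{1/2}$ with $\mW_*\in\mathbb{O}_d$. This is the usual Procrustes alignment of $\mU_1$ to $\mU_2$, and it is the only alignment we use. Each singular value $\sigma$ of $\mH$ lies in $[0,1]$, so $1-\sigma\le1-\sigma^2$. This gives the standard estimate
\begin{equation}\label{eq:polar}
\|\mW_*-\mH\|\le\|\mI-\mH^\top\mH\|=\|(\mI-\mU_1\mU_1^\top)\mU_2\|^2 .
\end{equation}

\section{Theoretical Results}

We work in the model of \citet{zheng}, which couples two of the generalized random dot product graphs of \citet{rubin}.

\begin{definition}[$\rho$-correlated GRDPG]
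Let $\mI_{p,q}$ be diagonal with $p$ entries $1$ and $q$ entries $-1$, where $p+q=d$. Let $\mX\in\mathbb{R}^{n\times d}$ have rows $X_i^\top$ with $X_i^\top\mI_{p,q}X_j\in[0,1]$ for all $i,j$. Let $\gamma>0$ be such that $\mP=\gamma\mX\mI_{p,q}\mX^\top$ has entries at most $1$, and let $\rho\in[-1,1]$. We write $(\mA_1,\mA_2)\sim\rho$-GRDPG$(\mP)$ when
\begin{enumerate}
\item each $\mA_k$ is symmetric, with independent entries $\mA_k(i,j)\sim\mathrm{Bernoulli}(\mP_{ij})$ for $i\le j$;
\item the pairs $(\mA_1(i,j),\mA_2(i,j))$, $i<j$, are independent, and the two members of a pair have covariance $\rho\,\mP_{ij}(1-\mP_{ij})$.
\end{enumerate}
If the latent positions are random, we condition on them.
\end{definition}

Theorem~1 of \citet{zheng} supposes that $\mP$ has rank $d$ and that
\begin{equation}\label{eq:hyp}
\max_i\sum_j\mP_{ij}(1-\mP_{ij})\ge C_0\log^4n,\qquad \frac1n\mX^\top\mX\mI_{p,q}\longrightarrow\Gamma\quad\text{almost surely},
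\end{equation}
for a constant $C_0>0$ and a fixed matrix $\Gamma$. The matrix $\Gamma$ is tacitly nonsingular, since their Lemma~4 infers from it that $\mP$ has $d$ eigenvalues of order $n\gamma$. The stated conclusion is that, for some $c>0$,
\begin{equation}\label{eq:printed}
\min_{\mW\in\mathbb{O}_d}\|\hX_1\mW-\hX_2\|_\ti=(1-\rho)^{1/2}\,O_p(n^{-1/2})+O_p\bigl((\log n)^{2c}n^{-1}\gamma^{-1/2}\bigr).
\end{equation}
We prove the following finite-sample version.

\begin{theorem}\label{thm:main}
For every $d\ge1$ and $a,\kappa>0$ there is a constant $C$ with the following property. Let $(\mA_1,\mA_2)\sim\rho$-$\mathrm{GRDPG}(\mP)$ with $n\ge3$. Assume that 1) $n\gamma\ge C\log n$; 2) $\mP$ has $d$ eigenvalues of modulus at least $\kappa n\gamma$. Then, on an event $\mathcal{E}$ of probability at least $1-n^{-a}$,
\begin{equation}\label{eq:uniform}
\|\hX_1\mW_*-\hX_2\|_\ti\le C\left(\sqrt{\frac{(1-\rho)\log n}{n}}+\frac{\log n}{n\sqrt\gamma}\right).
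\end{equation}
Moreover, for every vertex $i$,
\begin{equation}\label{eq:vertex}
\Bigl(\mathbb{E}\bigl[\|(\hX_1\mW_*-\hX_2)_i\|^2\,1_{\mathcal{E}}\bigr]\Bigr)^{1/2}\le C\left(\sqrt{\frac{1-\rho}{n}}+\frac{\log n}{n\sqrt\gamma}\right).
\end{equation}
\end{theorem}

Both conditions follow, for all large $n$, from Eq.~\eqref{eq:hyp} with $\Gamma$ nonsingular. Since $\mP_{ij}\le\gamma$, the degree assumption gives $n\gamma\ge C_0\log^4n$. The nonzero eigenvalues of $\mP/(n\gamma)$ are those of $n^{-1}\mX^\top\mX\mI_{p,q}$, so $\kappa$ can be half the smallest modulus of an eigenvalue of $\Gamma$.

By Markov's inequality, Eq.~\eqref{eq:vertex} gives exactly the rate in Eq.~\eqref{eq:printed}, with $c=1/2$, for any prescribed vertex of interest. It gives the same rate for the root mean square over all vertices. For the maximum over vertices, Eq.~\eqref{eq:uniform} gives Eq.~\eqref{eq:printed} with $c=1/2$ and a factor $\sqrt{\log n}$ in the first term. If $(1-\rho)n\gamma$ is bounded by a power of $\log n$, that term can be absorbed by enlarging $c$, and Eq.~\eqref{eq:printed} holds as printed.

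In general the extra factor is needed. It is lost in Lemma~6 of \citet{zheng}, where a bound in probability for one row is applied to the maximum of $n$ rows. The next result shows that neither this factor nor the nonsingularity of $\Gamma$ can be dropped. It is not used in the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:lower}
Fix $\rho\in[-1,1)$, take $\gamma=1$ and $q=0$, and let $\delta_n=\min_{\mW\in\mathbb{O}_d}\|\hX_1\mW-\hX_2\|_\ti$.
\begin{enumerate}
\item[(a)] Let $d=1$ and $X_i=2^{-1/2}$ for all $i$. Then Eq.~\eqref{eq:hyp} holds with $\Gamma=1/2$, and $\delta_n\ge\frac12\sqrt{(1-\rho)\log n/n}$ with probability tending to one. In particular, Eq.~\eqref{eq:printed} fails for every $c$.
\item[(b)] Let $d=2$, with $X_i=(0,2^{-1/2})^\top$ for $i\le\lceil n^{3/4}\rceil$ and $X_i=(2^{-1/2},0)^\top$ otherwise. Then Eq.~\eqref{eq:hyp} holds with $\Gamma=\mathrm{diag}(1/2,0)$, and $\delta_n\ge n^{-3/8}$ with probability tending to one.
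\end{enumerate}
\end{proposition}

\section{Conclusion}

The comparison of two spectral embeddings reduces to one perturbation inequality and one leave-one-out estimate, once both are stated for $f(\mA)$. The correlation enters only in the last step, through the variance of the entries of $\mA_1-\mA_2$. The row-wise inequality in Eq.~\eqref{eq:rows} below thus holds for every coupling of the two graphs, and could be used with other models of dependence. We have not tracked how the constants depend on $d$ and $\kappa$, nor tried to optimize the logarithm in the second term of Eq.~\eqref{eq:uniform}.

\appendix

\section{Proof of Proposition \ref{prop:lower}}

In both examples Eq.~\eqref{eq:hyp} is immediate. Orthogonal matrices preserve the lengths of rows, so it suffices to prove the lower bounds for $\max_i\bigl|\|(\hX_1)_i\|-\|(\hX_2)_i\|\bigr|$.

For part (a), we first show that the embedding is close to the rescaled degree sequence. Let $\mA$ be either adjacency matrix, let $\mE=\mA-\mP$, and write $\mP=\frac n2uu^\top$ with $u=n^{-1/2}\mathbf{1}$. A symmetric matrix whose entries on and above the diagonal are independent, centered and bounded by one has norm $O_p(\sqrt n)$ \citep[Corollary~4.4.8]{vershynin}. By Weyl's inequality, the leading eigenvalue of $\mA$ is $\lambda=n/2+O_p(\sqrt n)$ and all others are $O_p(\sqrt n)$. By the Perron--Frobenius theorem we may take its unit eigenvector $\hat u$ to be nonnegative. The identity $\lambda(\mI-uu^\top)\hat u=(\mI-uu^\top)\mE\hat u$ then gives $\|\hat u-u\|\le\sqrt2\|\mE\|/\lambda=O_p(n^{-1/2})$. Since $\hX=\lambda^{-1/2}\mA\hat u$ and $\|\mA\|_\ti\le\sqrt n$,
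\begin{equation}\label{eq:degree}
\bigl\|\hX-\tfrac{\sqrt2}{n}\mA\mathbf{1}\bigr\|_\ti\le\sqrt n\,\bigl\|\lambda^{-1/2}\hat u-\sqrt{2/n}\,u\bigr\|=O_p(n^{-1/2}).
\end{equation}

Next we find a vertex whose two degrees are far apart. Put $\mD=\mA_1-\mA_2$, $m=\lfloor n/2\rfloor$, and $Y_i=\sum_{j>n-m}\mD_{ij}$ for $i\le m$. The $Y_i$ are independent. Each is a sum of $m$ i.i.d.\ bounded centered variables of variance $\sigma^2=(1-\rho)/2$. For such sums, Cram\'er's theorem states that $\mathbb{P}(Y_i>x\sigma\sqrt m)\sim1-\Phi(x)$ when $0\le x=o(m^{1/6})$, where $\Phi$ is the standard normal distribution function \citep[Section~XVI.7]{feller}. At $x=\sqrt{\log m}$ this probability is of order $(m\log m)^{-1/2}$, which is much larger than $1/m$. Hence the first index $I$ maximizing $Y_i$ satisfies, with probability tending to one,
\[
Y_I\ge\sigma\sqrt{m\log m}=\bigl(\tfrac12+o(1)\bigr)\sqrt{(1-\rho)n\log n}.
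\]
The index $I$ is independent of the entries $\mD_{ij}$ with $i<j\le n-m$, and $|\mD_{II}|\le1$. Chebyshev's inequality therefore gives $(\mD\mathbf{1})_I=Y_I+O_p(\sqrt n)$. By Eq.~\eqref{eq:degree}, the nonnegative numbers $(\hX_1)_I$ and $(\hX_2)_I$ differ by at least $(2^{-1/2}-o_p(1))\sqrt{(1-\rho)\log n/n}$. This proves (a).

In part (b), each $\mA_k$ is block diagonal. Its two blocks are distributed as in (a), with sizes $n'=\lceil n^{3/4}\rceil$ and $n-n'$. Their leading eigenvalues are of order $n'$ and $n$, and all other eigenvalues are $O_p(\sqrt n)$. With probability tending to one, the columns of $\hX_k$ are thus the one-dimensional embeddings of the blocks, padded with zeros. The argument for (a), applied to the small block, gives $\delta_n\ge\frac12\sqrt{(1-\rho)\log n'/n'}$, and this exceeds $n^{-3/8}$ for large $n$. \qed

\section{Proof of Theorem \ref{thm:main}}

We write $x\lesssim y$ if $x\le Ky$ for a constant $K$ depending only on $a,d,\kappa$, and $x\asymp y$ if $x\lesssim y\lesssim x$. Put
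\[
\eps=\sqrt{\frac{\log n}{n\gamma}} .
\]
By Condition 1) we may assume that $\eps$ is smaller than any given constant of this kind.

\paragraph{Normalization.}
Divide $\mA_1,\mA_2,\mP$ by $n\gamma$, keeping their names. This divides $\hX_k$ by $\sqrt{n\gamma}$ and leaves $\mU_k$ and $\mW_*$ unchanged. The entries of $\mP$ now lie in $[0,1/n]$. Hence $\|\mP\|_\ti\le n^{-1/2}$, and the $d$ nonzero eigenvalues of $\mP$ have modulus in $[\kappa,1]$. Let $\mE_k=\mA_k-\mP$ and $\mD=\mA_1-\mA_2$. The entries of these matrices are bounded in modulus by $(n\gamma)^{-1}$, and those of $\mE_k$ have variance at most $(n^2\gamma)^{-1}$.

\paragraph{Concentration.}
We use the matrix Bernstein inequality \citep[Theorem~1.6]{tropp}. Let $\Xi_j$ be independent centered matrices of a common size, with at most $n$ rows and at most $n$ columns. If $\|\Xi_j\|\le b$, and both $\|\sum_j\mathbb{E}\,\Xi_j\Xi_j^\top\|$ and $\|\sum_j\mathbb{E}\,\Xi_j^\top\Xi_j\|$ are at most $v$, then
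\[
\mathbb{P}\Bigl(\Bigl\|\sum_j\Xi_j\Bigr\|>t\Bigr)\le2n\exp\Bigl(-\frac{t^2/2}{v+bt/3}\Bigr).
\]
Thus $\|\sum_j\Xi_j\|\lesssim\sqrt{v\log n}+b\log n$, except with probability $n^{-a-3}$. We need two instances. Summing over the entries $i\le j$ of $\mE_k$, with $v=b=(n\gamma)^{-1}$, gives
\begin{equation}\label{eq:norm}
\|\mE_k\|\lesssim\eps .
\end{equation}
Next, let $\xi$ be a row vector with independent centered entries such that $|\xi_j|\le(n\gamma)^{-1}$ and $\mathbb{E}\xi_j^2\le\theta/(n^2\gamma)$. Let $\mZ$ be an $n\times n$ matrix independent of $\xi$. Condition on $\mZ$ and take $\Xi_j=\xi_j(\mZ)_j$, with $v=\theta\|\mZ\|_F^2/(n^2\gamma)$ and $b=\|\mZ\|_\ti/(n\gamma)$. This gives
\begin{equation}\label{eq:bern}
\|\xi\mZ\|\lesssim\sqrt\theta\,\eps n^{-1/2}\|\mZ\|_F+\eps^2\|\mZ\|_\ti .
\end{equation}
We shall apply Eq.~\eqref{eq:norm} twice and Eq.~\eqref{eq:bern} $5n$ times. Let $\mathcal{E}$ be the event that all these bounds hold. Since $5n+2\le n^3$, it has probability at least $1-n^{-a}$.

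\paragraph{The function $f$.}
Let $f$ be the continuous odd function that vanishes on $[0,\kappa/4]$, equals $t^{-1/2}$ for $t\ge3\kappa/4$, and is affine in between. It is bounded and Lipschitz, with constants depending only on $\kappa$. Call a symmetric matrix $\mM$ \emph{admissible} if $\|\mM-\mP\|\le\kappa/4$. By Weyl's inequality, such a matrix has $d$ eigenvalues of modulus in $[3\kappa/4,2]$, and all others have modulus at most $\kappa/4$. Therefore Eq.~\eqref{eq:ase} applies to $\mM$. With $\mU_{\mM}$ the matrix of its $d$ leading eigenvectors, we get
\begin{equation}\label{eq:equiv}
\|\mZ f(\mM)\|\asymp\|\mZ\mM f(\mM)\|\asymp\|\mZ\mU_{\mM}\|
\end{equation}
for every $\mZ$ with $n$ columns, and likewise in the Frobenius and $2\to\infty$ norms.

Set $\mF_0=f(\mP)$ and $\mF_k=f(\mA_k)$. The matrix $\mP$ is admissible, so
\begin{equation}\label{eq:F0}
\|\mF_0\|_F\lesssim1,\qquad\|\mF_0\|_\ti\asymp\|\mP\mF_0\|_\ti\lesssim n^{-1/2}.
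\end{equation}
On $\mathcal{E}$, the matrices $\mA_1$ and $\mA_2$ are admissible by Eq.~\eqref{eq:norm}.

\paragraph{The decomposition.}
We work on $\mathcal{E}$. Eq.~\eqref{eq:ase} gives $\hX_1\mH-\hX_2=(\mA_1\mF_1-\mA_2\mF_2)\mU_2$, and hence
\[
\begin{split}
\hX_1\mW_*-\hX_2={}&\Bigl[\underbrace{\mD\mF_0}_{\mT_1}+\underbrace{\mP(\mF_1-\mF_2)}_{\mT_2}+\underbrace{\mE_1(\mF_1-\mF_0)-\mE_2(\mF_2-\mF_0)}_{\mT_3}\Bigr]\mU_2\\
&+\underbrace{\hX_1(\mW_*-\mH)}_{\mT_4}.
\end{split}
\]
We bound $\mT_2,\mT_3,\mT_4$ by the two lemmas proved below. Applying Lemma~\ref{lm:lip} twice,
\[
\sqrt n\,\|\mT_2\|_\ti\le\|\mF_1-\mF_2\|_F\lesssim\|\mD\mF_1\|_F\le\|\mT_1\|_F+\|\mD\|\,\|\mF_1-\mF_0\|_F\lesssim\|\mT_1\|_F+\eps^2 .
\]
Lemma~\ref{lm:loo} gives $\|\mT_3\|_\ti\lesssim\eps^2n^{-1/2}$, and also $\|\hX_1\|_\ti=\|\mA_1\mF_1\|_\ti\asymp\|\mF_1\|_\ti\lesssim n^{-1/2}$. Since $(\mI-\mU_1\mU_1^\top)\mF_1=0$, Eqs.~\eqref{eq:polar} and \eqref{eq:equiv} and Lemma~\ref{lm:lip} yield
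\[
\|\mW_*-\mH\|\lesssim\|(\mI-\mU_1\mU_1^\top)\mF_2\|^2\le\|\mF_2-\mF_1\|^2\lesssim\eps^2 .
\]
Thus $\|\mT_4\|_\ti\lesssim\eps^2n^{-1/2}$. Altogether, for every $i$,
\begin{equation}\label{eq:rows}
\|(\hX_1\mW_*-\hX_2)_i\|\lesssim\|(\mT_1)_i\|+n^{-1/2}\|\mT_1\|_F+\eps^2n^{-1/2}.
\end{equation}

It remains to bound the linear term $\mT_1$. Let $\xi$ be the row $(\mD)_i$ with its $i$th entry set to zero. Eq.~\eqref{eq:F0} gives $\|(\mT_1)_i-\xi\mF_0\|\lesssim\eps^2n^{-1/2}$ for every outcome. The entries of $\xi$ are independent and centered, with variance at most $2(1-\rho)/(n^2\gamma)$. Eq.~\eqref{eq:bern} with $\theta=2(1-\rho)$ now shows that on $\mathcal{E}$, for every $i$,
\[
\|(\mT_1)_i\|\lesssim\bigl(\sqrt{1-\rho}\,\eps+\eps^2\bigr)n^{-1/2}.
\]
Using instead the identity $\mathbb{E}\|\xi\mF_0\|^2=\sum_j\|(\mF_0)_j\|^2\,\mathbb{E}\xi_j^2$, we get
\[
\mathbb{E}\|(\mT_1)_i\|^2\lesssim\frac{1-\rho}{n^2\gamma}+\frac{\eps^4}{n}.
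\]
Both bounds pass to $n^{-1/2}\|\mT_1\|_F$, which is the root mean square of the row norms. Insert them in Eq.~\eqref{eq:rows} and multiply by $\sqrt{n\gamma}$ to undo the normalization. The first gives Eq.~\eqref{eq:uniform} and the second gives Eq.~\eqref{eq:vertex}. \qed

\begin{lemma}\label{lm:loo}
On $\mathcal{E}$, for $k=1,2$,
\[
\|\mE_k(\mF_k-\mF_0)\|_\ti\lesssim\eps^2n^{-1/2},\qquad\|\mF_k\|_\ti\lesssim n^{-1/2}.
\]
\end{lemma}

\begin{proof}
Drop the index $k$ and put $s=\|\mE\mF\|_\ti$. We bound both quantities in terms of $s$, and then bound $s$. By Eq.~\eqref{eq:equiv},
\begin{equation}\label{eq:deloc}
\|\mF\|_\ti\asymp\|\mA\mF\|_\ti\le\|\mP\mF\|_\ti+s\lesssim n^{-1/2}+s.
\end{equation}
Let $\mB_i$ be $\mA$ with its $i$th row and column replaced by those of $\mP$, and let $\mZ_i=f(\mB_i)-\mF_0$. The matrix $\mZ_i$ is defined for every outcome and is independent of $(\mE)_i$. Hence Eq.~\eqref{eq:bern} applies, with $\theta=1$, to $(\mE)_i\mZ_i$ and to $(\mE)_i\mF_0$. These are the remaining $4n$ bounds in the definition of $\mathcal{E}$.

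On $\mathcal{E}$, the matrix $\mB_i$ is admissible because $\|\mB_i-\mP\|\le\|\mE\|$. The $i$th row of $(\mA-\mB_i)\mF$ is $(\mE\mF)_i$, and its $j$th row is $\mE_{ji}(\mF)_i$ for $j\ne i$. So Lemma~\ref{lm:lip} and Eq.~\eqref{eq:deloc} give
\begin{equation}\label{eq:stable}
\|\mF-f(\mB_i)\|_F\lesssim\|(\mA-\mB_i)\mF\|_F\le s+\|\mE\|\,\|\mF\|_\ti\lesssim s+\eps n^{-1/2}.
\end{equation}
Lemma~\ref{lm:lip} also gives $\|\mZ_i\|_F\lesssim\eps$. By Eqs.~\eqref{eq:F0}, \eqref{eq:deloc} and \eqref{eq:stable}, we have $\|\mZ_i\|_\ti\lesssim n^{-1/2}+s$. Therefore Eq.~\eqref{eq:bern} yields $\|(\mE)_i\mZ_i\|\lesssim\eps^2(n^{-1/2}+s)$, and
\begin{equation}\label{eq:self}
\|\mE(\mF-\mF_0)\|_\ti\le\max_i\Bigl(\|\mE\|\,\|\mF-f(\mB_i)\|+\|(\mE)_i\mZ_i\|\Bigr)\lesssim\eps s+\eps^2n^{-1/2}.
\end{equation}
Finally, $\|\mE\mF_0\|_\ti\lesssim\eps n^{-1/2}$ by Eqs.~\eqref{eq:bern} and \eqref{eq:F0}. Adding this to Eq.~\eqref{eq:self} gives $s\lesssim\eps s+\eps n^{-1/2}$. As $\eps$ is small, $s\lesssim\eps n^{-1/2}$. Substituting in Eqs.~\eqref{eq:deloc} and \eqref{eq:self} proves the lemma.
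\end{proof}

\begin{lemma}\label{lm:lip}
If $\mM$ and $\mN$ are admissible, then
\[
\|f(\mM)-f(\mN)\|_F\lesssim\|(\mM-\mN)f(\mM)\|_F\lesssim\|\mM-\mN\| .
\]
\end{lemma}

\begin{proof}
The second inequality holds because $\|f(\mM)\|_F\lesssim1$. For the first, let $(\lambda_j,u_j)$ and $(\mu_l,v_l)$ be orthonormal eigenpairs of $\mM$ and $\mN$, in order of decreasing modulus. As in \citet{hoffman}, consider the doubly stochastic array $w_{jl}=(u_j^\top v_l)^2$. Expanding in the two eigenbases,
\begin{align*}
\|f(\mM)-f(\mN)\|_F^2&=\sum_{j,l}\bigl(f(\lambda_j)-f(\mu_l)\bigr)^2w_{jl},\\
Q:=\|(\mM-\mN)\mU_{\mM}\|_F^2&=\sum_{j\le d}\sum_l(\lambda_j-\mu_l)^2w_{jl}.
\end{align*}
In the first sum, the terms with $j\le d$ contribute $\lesssim Q$ because $f$ is Lipschitz. The terms with $j>d$ and $l>d$ vanish. Since $f$ is bounded, the other terms contribute at most a constant times
\[
\sum_{j>d,\ l\le d}w_{jl}=d-\sum_{j,l\le d}w_{jl}=\sum_{j\le d,\ l>d}w_{jl}\le\frac{4Q}{\kappa^2},
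\]
where the last step uses $|\lambda_j-\mu_l|\ge\kappa/2$ for $j\le d<l$. By Eq.~\eqref{eq:equiv}, $Q\asymp\|(\mM-\mN)f(\mM)\|_F^2$, which completes the proof.
\end{proof}

\end{document}
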